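\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\vk}{\mathbf{k}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\uv}{\mathbf{uv}}
\newcommand{\sk}{\hat{\vk}}
\newcommand{\sg}{\hat{\vg}}
\newcommand{\src}{\mathit{from}}
\newcommand{\dst}{\mathit{to}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Nat}{\mathbb{N}_0}
\newcommand{\smartpar}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Parameterized Verification of Round-based Threshold Automata via Approximate Cutoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate Cutoffs for Round-based Threshold Automata}
\institute{}
\maketitle

\begin{abstract}
Threshold automata with resets model fault-tolerant algorithms that run for an unbounded number of rounds, but their parameterized verification is undecidable. We show that an arbitrarily small linear margin restores decidability for \emph{round-based} automata: those without decrements or atomic test-and-set rules, in which every cycle that increments a variable also resets it. Specifications are safety and liveness properties written in LTL without the next operator over the rules.

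We prove that correctness for all parameters follows from the correctness of finitely many instances whose thresholds are relaxed by an $\varepsilon$-fraction of the number of processes. The resulting gap problem is PSPACE-complete. For the usual form of Byzantine guards the thresholds need no relaxation: for any $\delta>0$, a terminating procedure finds a real counterexample with $f\le t$ faults, or proves correctness for all admissible $n,t$ and all $f\le t-\delta n$. If the Byzantine thresholds are fixed proper fractions of $n$, then the tolerated fraction of faults converges, and its limit can be computed to any precision. The margin $\delta n$ cannot be replaced by any function in $o(n)$, even if every guard waits for $n-t$ messages.
\end{abstract}

\section{Introduction}

Replicated databases and blockchains rely on distributed algorithms that must keep working when some participants crash or lie. Such an algorithm is designed for any number $n$ of processes and any bound $t$ on the faults that satisfy a \emph{resilience condition}, such as $n>3t$. Its verification is therefore a \emph{parameterized} problem, and problems of this kind are undecidable already for very simple systems~\cite{Suzuki}.

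Threshold automata (TAs) model algorithms that count messages and compare the counts with thresholds. In their canonical form, where the counts only grow, they have decision procedures~\cite{KVW,KLVW,BEL}. Consensus algorithms, however, often run for an unbounded number of rounds and restart their counts in each round. For this reason Baumeister, Eichler, Jacobs, Sakr and V\"olp~\cite{ETA} developed verification techniques for TAs with resets and decrements, and applied them to phase king consensus and the Red Belly blockchain. The price is termination: their procedure may run forever on a correct algorithm. Other general models of rounds are undecidable too, whether they are synchronous~\cite{STA}, asynchronous~\cite{BGR}, or a mixture of both~\cite{EJ}.

In this paper, we ask how much precision must be given up to obtain termination. We do not bound the number of rounds, and processes may carry their finite local state from one round to the next. For Byzantine algorithms with the usual guards, giving up $\delta n$ of the $t$ faults suffices for every $\delta>0$, and giving up $o(n)$ faults does not. For example, suppose that such an algorithm is correct for $n=3t+1$. Then checking finitely many instances proves, for all $t$ at once, that it tolerates $0.99\,t$ faults. This holds for liveness as well as safety, and the user supplies no invariant.

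The reason is that counterexamples can be \emph{resized}. A fixed small subset of the processes need not represent the whole system in every round of a long run. But a run is a network flow through time, and a scaled flow can be rounded to an integral one with an error below $1$ at every node simultaneously. This gives a small system that follows the large one forever without accumulating error. A second construction restores the rare events that rounding loses, such as a single process taking a wrong decision.

\smartpar{Contributions.} We call a TA \emph{round-based} if it has no decrements, no test-and-set rules, and no cycle that increments a variable without resetting it (Sect.~\ref{sec:model}). For these automata and LTL specifications without the next operator over their rules (Sect.~\ref{sec:specs}),
\begin{enumerate}
\item we prove that a counterexample in one large instance yields a counterexample in every large instance with slightly looser thresholds (Sect.~\ref{sec:resize}),
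\item we derive a computable cutoff and a polynomial-space algorithm for verification up to a margin in the thresholds or, for Byzantine guards, in the number of faults (Sect.~\ref{sec:check}),
\item we show that for Byzantine thresholds that are proper fractions of $n$, the optimal resilience ratio exists and can be approximated, and exact verification is possible at every other rational ratio below $1/2$ (Sect.~\ref{sec:resilience}),
\item we prove undecidability for sublinear margins, even when the only guard is the standard quorum of $n-t$ messages (Sect.~\ref{sec:limits}).
\end{enumerate}
All proofs are given in App.~\ref{app:proofs}.

\section{System Model}\label{sec:model}

We start from the extended TAs of~\cite{ETA}. We additionally allow sums of variables in guards, and tests for empty locations, which express the barrier between two rounds. Numbers are written in binary.

\begin{definition}
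A \emph{threshold automaton} is a tuple $A=(L,\mathcal I,\Gamma,\Pi,\mathcal R,RC,N)$ where:
\begin{itemize}
\item $L$, $\mathcal I\subseteq L$, $\Gamma$ and $\Pi$ are finite sets of \emph{locations}, \emph{initial locations}, \emph{shared variables} and \emph{parameters}.
\item The \emph{resilience condition} $RC$ is a Boolean combination of linear inequalities over $\Pi$. Its solutions $\vp\in\Nat^\Pi$ are \emph{admissible}.
\item $N$ is an affine function of the parameters with integer coefficients, the number of modeled processes. An integer $\kappa$ is given such that every admissible $\vp$ has $N(\vp)\ge1$ and entries at most $\kappa N(\vp)$.
\item $\mathcal R$ is a finite set of \emph{rules} $r=(\src,\dst,\varphi,\uv,\tau)$. Here $\src,\dst\in L$, the set $\tau\subseteq\Gamma$ contains the variables to be reset, and the update $\uv\in\mathbb Z^\Gamma$ is zero on $\tau$.
\item The condition $\varphi$ speaks about the location counters $\vk$ and the variable values $\vg$. It is a conjunction of \emph{lower guards} $\va\cdot\vg\ge\theta$, \emph{upper guards} $\va\cdot\vg<\theta$, and \emph{presence tests} $\vk[l]=0$, $\vk[l]>0$, $\vg[x]=0$, $\vg[x]>0$. Here $\va\in\Nat^\Gamma$, and the \emph{threshold} $\theta$ is an affine function of the parameters with rational coefficients.
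\end{itemize}
\end{definition}

Typically $\Pi=\{n,t,f\}$, $RC=(n>3t\wedge f\le t)$, $N=n-f$ and $\kappa=2$.

\smartpar{Semantics of TA.} An \emph{instance} $(N,\theta)$ of $A$ consists of an integer $N\ge1$ and a rational value $\theta_\gamma$ for the threshold of each guard $\gamma$. An admissible $\vp$ determines an instance $A(\vp)$. We write $\supp\mathbf v$ for the set of nonzero coordinates of a vector, $[\mathbf v]_\tau$ for $\mathbf v$ with the coordinates in $\tau$ set to zero, and $\ve_l$ for a unit vector.

A \emph{configuration} is a pair $(\vk,\vg)\in\Nat^L\times\Nat^\Gamma$ with $\sum_l\vk[l]=N$. It is \emph{initial} if $\supp\vk\subseteq\mathcal I$ and $\vg=\mathbf 0$. A rule is \emph{enabled} if $\vk[\src]>0$, $\varphi$ holds and $\vg+\uv\ge\mathbf 0$. Firing it leads to
\[
(\vk-\ve_{\src}+\ve_{\dst},\ [\vg+\uv]_\tau).
\]
A \emph{run} is an infinite sequence of firings from an initial configuration, and its \emph{trace} is its sequence of rules. When convenient, we name the processes and attribute each firing to a process in the location $\src$.

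\subsection{Round-based Threshold Automata}

\begin{definition}\label{def:round}
A TA is \emph{round-based} if it satisfies the following conditions.
\begin{description}
\item[(R1)] No rule decrements a variable, and every cycle of rules that increments a variable $x$ contains a rule that resets $x$.
\item[(R2)] No rule is a \emph{test-and-set}. That is, no rule tests $\vk[\dst]=0$, increments a variable $x$ for which it tests $\vg[x]=0$, or resets a variable $x$ that occurs in one of its lower guards or for which it tests $\vg[x]>0$.
\end{description}
\end{definition}

Condition (R1) says that a process sends boundedly many messages of each type per round. Different variables may be reset at different times. Condition (R2) excludes rules that elect exactly one process atomically, a primitive that message passing does not provide. Such a rule can be split into a test and an update with a fresh location in between, which only adds behaviors.

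Every TA without decrements, resets, presence tests or increments on cycles is round-based. So is the repetition of an acyclic TA of this kind, with a barrier and a reset between repetitions. The following special case shows how barriers are written. It is our version of synchronous TAs~\cite{STA}.

\begin{definition}\label{def:lock}
A TA is \emph{lock-step} if $L=L_0\uplus L_1\uplus L_2\uplus L_\infty$, $\mathcal I\subseteq L_0$, and every rule is of one of three kinds.
\begin{itemize}
\item A \emph{send} rule leads from $L_0$ to $L_1$, tests that $L_2$ is empty, and may increment variables.
\item A \emph{receive} rule leads from $L_1$ to $L_2\cup L_\infty$, tests that $L_0$ is empty, and may have lower and upper guards.
\item A \emph{reset} rule leads from $L_2$ to $L_0$, tests that $L_1$ is empty, and resets all variables.
\end{itemize}
The rules have no other tests, guards or effects.
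\end{definition}

Every lock-step TA is round-based.

\begin{example}
In repeated voting, a process with value $v\in\{0,1\}$ increments $x_v$ in its send rule. It has a receive rule that keeps $v$, and for each value $v'$ a receive rule that adopts $v'$ under the guard $x_{v'}\ge n-t-f$. The term $-f$ accounts for messages from Byzantine processes. The reset rule carries the value into the next round.
\end{example}

\section{Specifications}\label{sec:specs}

\begin{definition}
A \emph{specification} is an LTL formula $\Phi$ without the next operator whose atomic propositions are the rules of $A$. An instance \emph{violates} $\Phi$ if the trace of one of its runs does, and \emph{satisfies} $\Phi$ otherwise. The TA $A$ is \emph{correct} if $A(\vp)$ satisfies $\Phi$ for all admissible $\vp$.
\end{definition}

We use two standard facts~\cite{BK}. First, repeating each letter of a trace a finite, positive number of times does not change the truth of $\Phi$. Second, the violating traces are accepted by a B\"uchi automaton with at most $b_\Phi=2^{O(|\Phi|)}$ states, which can be explored in polynomial space.

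Configurations are observed with \emph{probes}, which are self-loops without updates or resets. A probe without any condition extends finite paths to runs. Reliable communication is often expressed by requiring that infinitely often $l$ is empty or $x<\theta$. For this, we add a probe with guard $x<\theta$ at every location and a probe with test $\vk[l]=0$ at every location except $l$, and assume in $\Phi$ that infinitely often one of them fires.

\begin{definition}
An instance violates the \emph{reachability specification} $(L_{=0},L_{>0})$ if it can reach a configuration in which all locations of $L_{=0}$ are empty and all locations of $L_{>0}$ are occupied. If $L_{=0}=\emptyset$, this is a \emph{coverability specification}.
\end{definition}

These reduce to LTL specifications. At each location outside $L_{=0}$ we add a probe with the corresponding presence tests, and $\Phi$ states that no such probe ever fires. This preserves (R1) and (R2).

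\section{Large vs Small Instances}\label{sec:resize}

We compare instances of different sizes through their \emph{relative thresholds} $\theta_\gamma/N$. Throughout the paper, $\varepsilon$ and $\delta$ are rational numbers in $(0,1]$.

\begin{definition}
The instance $(N',\theta')$ is \emph{$\varepsilon$-looser} than $(N,\theta)$ if $\theta'_\gamma/N'\le\theta_\gamma/N-\varepsilon$ for every lower guard $\gamma$, and $\theta'_\gamma/N'\ge\theta_\gamma/N+\varepsilon$ for every upper guard $\gamma$.
\end{definition}

\begin{theorem}[Resizing]\label{thm:resize}
Given a round-based TA $A$, a specification $\Phi$ and $\varepsilon$, one can compute $N_0(\varepsilon)\le(2/\varepsilon)^{\poly(|A|+|\Phi|)}$ with the following property. If $N,N'\ge N_0(\varepsilon)$, the instance $(N,\theta)$ violates $\Phi$, and $(N',\theta')$ is $\varepsilon$-looser than $(N,\theta)$, then $(N',\theta')$ violates $\Phi$.
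\end{theorem}

Here $N'$ may be much smaller or much larger than $N$. The bound does not depend on the length of the counterexample. Presence tests, and hence barriers, are not relaxed.

We prove the theorem in three steps, with the following constants. Let $\alpha\ge1$ be the least integer that bounds $\sum_x\va[x]$ for all guards, and let $B\ge1$ be the least integer that bounds $\sum_{r\in\mathcal R}r.\uv[x]$ for all variables $x$. Put
\begin{align*}
H&=|L|(B+1)^{|\Gamma|}, & m&=\lceil 2\alpha B(H+1)/\varepsilon\rceil,\\
K&=b_\Phi\,2^{|L|^2+|\Gamma|}(m+1)^{|L|}(Bm+1)^{|\Gamma|}, & W&=2K(|L|+1),\\
N_0(\varepsilon)&=\lceil 2\alpha B(W+m)/\varepsilon\rceil.
\end{align*}
Fix a run of $(N,\theta)$ with $N\ge m$. At position $i\ge0$, it fires the rule $r_i$ in the configuration $(\vk_i,\vg_i)$.

\smartpar{Sampling.} The \emph{contribution} of a process to $x$ is the sum of its increments of $x$ since $x$ was last reset by any process. The value of $x$ is the sum of all contributions.

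\begin{lemma}\label{lem:contrib}
Under (R1), every contribution is at most $B$. This remains true if guards and presence tests are ignored.
\end{lemma}

A process thus has at most $H$ \emph{local states}, each consisting of a location and a vector of contributions. Rounding the flow of processes through their local states gives the next lemma.

\begin{lemma}\label{lem:sample}
There are $\sk_i\in\Nat^L$, $\sg_i\in\Nat^\Gamma$ and $c_i\in\{0,1\}$, with $\sg_0=\mathbf 0$, such that for all $i\ge0$ and $x\in\Gamma$, writing $r_i=(\src,\dst,\varphi,\uv,\tau)$:
\begin{description}
\item[(S1)] $\sum_l\sk_i[l]=m$, $\ \supp\sk_i\subseteq\supp\vk_i$, and $\sg_i[x]\le Bm$;
\item[(S2)] $\sk_i[\src]\ge c_i$, $\ \sk_{i+1}=\sk_i+c_i(\ve_{\dst}-\ve_{\src})$, and $\sg_{i+1}=[\sg_i+c_i\uv]_\tau$;
\item[(S3)] $|\sg_i[x]/m-\vg_i[x]/N|\le BH/m$.
\end{description}
\end{lemma}

We call this sequence the \emph{sample}. It need not be a run. It may leave an occupied location empty, and at a position with $c_i=0$ it undergoes a reset that none of its processes performs.

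\smartpar{Shortening.} We will add processes that supply these missing events. To bound their number, we first shorten the run. The \emph{view} at position $i$ is
\[
V_i=(\supp\vk_i,\ \supp\vg_i,\ \sk_i,\ \sg_i).
\]
It combines the sample with the occupancy information that is kept by the $(0,1)$-abstraction of~\cite{ETA}.

\begin{definition}
A \emph{lasso} consists of positions $i_0,\dots,i_{T-1}$ and an index $P<T$ such that, with $i_T=i_P$, we have $V_{i_0}=V_0$ and $V_{i_s+1}=V_{i_{s+1}}$ for all $s<T$. Its \emph{trace} is $r_{i_0}\cdots r_{i_{P-1}}(r_{i_P}\cdots r_{i_{T-1}})^\omega$.

A \emph{track} consists of locations $l_0,\dots,l_T$ with $l_s\in\supp\vk_{i_s}$ and $l_T=l_P$, and a set of indices $s<T$ at which it \emph{fires}. If it fires at $s$, then $r_{i_s}$ leads from $l_s$ to $l_{s+1}$. Otherwise $l_{s+1}=l_s$.

A set of tracks \emph{covers} the lasso if, for every $s<T$, some track fires at $s$, and every location in $\supp\vk_{i_s}$ is the location $l_s$ of some track.
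\end{definition}

Since $l_T=l_P$, one process can follow a track forever. This matters for liveness, because a loop of views could otherwise use up a fresh process in every iteration.

\begin{lemma}\label{lem:lasso}
If the run violates $\Phi$, then there is a lasso whose trace violates $\Phi$ and which is covered by at most $W$ tracks.
\end{lemma}

\smartpar{Concretization.} Finally, we run many copies of the sample together with a few processes that follow the tracks. The copies take care of the thresholds. The tracks take care of the presence tests, the resets and the specification.

\begin{lemma}\label{lem:concrete}
Suppose that a lasso is covered by at most $W$ tracks, that $N'\ge N_0(\varepsilon)$, and that $(N',\theta')$ is $\varepsilon$-looser than $(N,\theta)$. Then $(N',\theta')$ has a run whose trace is that of the lasso, with each letter repeated a finite, positive number of times.
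\end{lemma}

Since $N_0(\varepsilon)\ge m$, Lemmas~\ref{lem:sample}--\ref{lem:concrete} prove Theorem~\ref{thm:resize}. For coverability in lock-step TAs, a linear bound suffices.

\begin{lemma}\label{lem:linear}
For a lock-step TA and a coverability specification, the property in Theorem~\ref{thm:resize} holds with $\alpha B(|L|+1)/\varepsilon$ in place of $N_0(\varepsilon)$.
\end{lemma}

\section{Checking Specifications up to a Margin}\label{sec:check}

To turn resizing into a cutoff, we need small parameters that still satisfy the resilience condition.

\begin{lemma}\label{lem:param}
Given $A$ and integers $d,N_0\ge1$, one can compute $C\le(2dN_0)^{\poly(|A|)}$ with the following property. For every admissible $\vp$ with $N(\vp)\ge N_0$ there is an admissible $\vp'$ with $N(\vp')\ge N_0$ and entries at most $C$, such that corresponding relative thresholds of $A(\vp)$ and $A(\vp')$ differ by at most $1/d$.
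\end{lemma}

\subsection{A Margin in the Thresholds}

Let $A^\varepsilon$ be the TA obtained from $A$ by subtracting $\varepsilon N$ from the threshold of every lower guard and adding $\varepsilon N$ to the threshold of every upper guard. Every run of $A(\vp)$ is a run of $A^\varepsilon(\vp)$.

\begin{theorem}[Approximate cutoff]\label{thm:cutoff}
Given a round-based TA $A$, a specification $\Phi$ and $\varepsilon$, one can compute $C\le(2/\varepsilon)^{\poly(|A|+|\Phi|)}$ such that the following holds. If $A^\varepsilon(\vp)$ satisfies $\Phi$ for all admissible $\vp$ with entries at most $C$, then $A(\vp)$ satisfies $\Phi$ for all admissible $\vp$.
\end{theorem}

The \emph{gap problem} asks, given $A$, $\Phi$ and $\varepsilon$, for a true statement among ``$A$ is correct'' and ``$A^\varepsilon$ is not correct''. At least one of the two is true. Algorithm~\ref{alg:gap} solves this problem by model checking finitely many finite systems.

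\begin{algorithm}[t]
\caption{Parameterized Verification up to a Margin}\label{alg:gap}
\begin{algorithmic}[1]
\Procedure{CheckWithMargin}{round-based TA $A$, $\Phi$, $\varepsilon$}
\State $C\gets$ the cutoff of Theorem~\ref{thm:cutoff}
\ForAll{admissible $\vp$ with entries at most $C$}
\If{$A^\varepsilon(\vp)$ violates $\Phi$}
\State \Return ``$A^\varepsilon$ is not correct'', with witness $\vp$
\EndIf
\EndFor
\State \Return ``$A$ is correct''
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{corollary}[Correctness]\label{cor:pspace}
Algorithm~\ref{alg:gap} always terminates with a true statement, and it can be run in polynomial space. The gap problem for round-based TAs is PSPACE-complete, and is PSPACE-hard already for coverability.
\end{corollary}

\subsection{A Margin in the Number of Faults}

An algorithm with optimal resilience may well break under every relaxation of its thresholds, and then Algorithm~\ref{alg:gap} says little about it. For Byzantine algorithms we can avoid this difficulty, because additional faults loosen all guards at once.

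\begin{definition}
A round-based TA is \emph{Byzantine} if $\Pi=\{n,t,f\}$, $N=n-f$, $RC=RC_0(n,t)\wedge f\le t$, and
\begin{itemize}
\item every lower guard is $\va\cdot\vg\ge\vartheta(n,t)-f$, where $RC_0$ implies $\vartheta\le n-t$,
\item every upper guard is $\va\cdot\vg<\vartheta(n,t)$, where $RC_0$ implies $\vartheta\ge t$.
\end{itemize}
\end{definition}

This is the usual encoding, in which faulty processes may add up to $f$ messages to a count. The bound on lower guards says that a process never waits for more than $n-t$ messages. Under $n>3t$, the standard thresholds $t+1$, $2t+1$, $n-2t$ and $n-t$ satisfy both bounds. They may therefore also be used in probes for reliable communication.

\begin{theorem}[Byzantine cutoff]\label{thm:byz}
Given a Byzantine TA $A$, a specification $\Phi$ and $\delta$, one can compute $C\le(2/\delta)^{\poly(|A|+|\Phi|)}$ such that the following holds. If $A(n,t,f)$ satisfies $\Phi$ for all admissible parameters with $n\le C$, then it satisfies $\Phi$ for all admissible parameters with $f\le t-\delta n$.

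Consequently, a polynomial-space algorithm either finds admissible parameters for which $A$ violates $\Phi$, or establishes $\Phi$ for all admissible parameters with $f\le t-\delta n$.
\end{theorem}

This theorem speaks about the unmodified automaton, so no counterexample is spurious. On every correct Byzantine TA the algorithm gives the second answer, whether or not the resilience condition is tight. That answer makes no claim about instances with $t<\delta n$.

\section{Optimal Resilience via Resizing}\label{sec:resilience}

We now ask how many faults a given algorithm tolerates. Here it is natural to consider thresholds such as ``more than $2n/3$'' that do not mention a fault bound.

\begin{definition}
A round-based TA is \emph{proportional} if $\Pi=\{n,f\}$, $N=n-f$, $RC=(n\ge1\wedge 2f\le n)$, and every guard has the form $\va\cdot\vg\ge\beta n+\beta'-f$ or $\va\cdot\vg<\beta n+\beta'$ with $0<\beta<1$. Given $\Phi$, let $F(n)$ be the least admissible $f$ for which $A(n,f)$ violates $\Phi$, and let $F(n)=n/2$ if there is none.
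\end{definition}

Let $\eta$ be the least of the numbers $\beta$ and $1-\beta$ over all guards, and let $\beta_{\max}$ be the largest $|\beta'|$. If there are no guards, put $\eta=1$ and $\beta_{\max}=0$.

\begin{theorem}\label{thm:rho}
For every proportional TA $A$ and specification $\Phi$, the \emph{optimal resilience} $\rho=\lim_{n\to\infty}F(n)/n$ exists. Moreover:
\begin{enumerate}
\item Given $A$, $\Phi$ and $\delta$, a rational number within $\delta$ of $\rho$ can be computed in polynomial space.
\item There is a procedure that, given $A$, $\Phi$ and a rational $z\in[0,1/2)$, determines whether $A(n,f)$ satisfies $\Phi$ for all $n\ge1$ and all $f\le zn$. Its answers are exact, and it terminates whenever $z\ne\rho$.
\item If $A$ is lock-step and $\Phi$ is a coverability specification, then for all $n\ge1$,
\[
|F(n)-\rho n|\le D,\qquad\text{where } D=\max\{8\alpha B(|L|+1),\,16\beta_{\max}\}/\eta .
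\]
\end{enumerate}
\end{theorem}

\section{Undecidability without a Linear Margin}\label{sec:limits}

The undecidability proofs in~\cite{BGR,EJ} single out individual processes and use steps that involve all processes. One might hope that ordinary quorums are too coarse for undecidability, so that no margin is needed for them. This is not the case.

\begin{theorem}\label{thm:undec}
Consider lock-step TAs and coverability of a single location.
\begin{enumerate}
\item Let $h(n)=o(n)$. Restrict to Byzantine TAs with $RC=(n>3t\wedge f\le t)$ in which every guard has the form $x\ge n-t-f$. No algorithm separates those that are correct from those that have a violation for admissible parameters with $f\le t-h(n)$. In particular, their correctness is undecidable.
\item For proportional TAs in which every guard has the form $x\ge(2n+1)/3-f$, it is undecidable whether $\rho\ge1/3$, and also whether the specification holds for all $n\ge1$ and $f\le n/3$.
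\end{enumerate}
\end{theorem}

The proof uses two majority quorums to certify that one group of processes is smaller than another. Such comparisons let the processes under-approximate the state distribution of a probabilistic automaton.

Neither condition of Definition~\ref{def:round} can simply be dropped. The first half of the next statement is due to Roupin and Sangnier~\cite{RS}. The second is a standard simulation of counter machines, as for guarded protocols~\cite{EK}.

\begin{proposition}\label{prop:cond}
The gap problem for coverability is undecidable for TAs that satisfy only (R2), and for TAs that satisfy only (R1).
\end{proposition}

\section{Related Work}

Konnov, Veith and Widder~\cite{KVW} introduced TAs and proved a diameter bound for reachability. Liveness is treated in~\cite{KLVW}, complexity in~\cite{BEL}, and undecidable extensions in~\cite{KKW}. The closest work to ours is~\cite{ETA}, whose extended TAs are also supported by the TACO toolsuite~\cite{TACO}. That model permits decrements and test-and-set rules, and its procedure answers exact safety questions when it terminates. We restrict the model and allow a margin, and in return obtain termination and liveness.

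For synchronous TAs, Stoilkovska et al.~\cite{STA} prove undecidability and search for a diameter bound, which need not exist. Asynchronous rounds have been handled by round invariants~\cite{BKLW} and by an incomplete finite abstraction~\cite{BTW}. Bertrand, Ghorpade and Rubin~\cite{BGR} give an exact reduction to counter systems, whose model checking is undecidable. Eichler and Jacobs~\cite{EJ} obtain decidability when the number of synchronous steps is bounded. Exact cutoffs~\cite{MSB} and characterizations~\cite{BW} are known for restricted languages of consensus algorithms in the Heard-Of model. By Theorem~\ref{thm:undec}, our class has no computable exact cutoff.

The idea that imprecision can make verification decidable is known from hybrid systems~\cite{Fr,AB}, where the dynamics is perturbed. In our setting, that would allow a small fraction of the processes to change state arbitrarily in every round, so that nothing could be remembered without being refreshed. We perturb only the thresholds. The integrality theorem behind Lemma~\ref{lem:sample} is classical~\cite{Sch}, and flows through time have been used in the control of populations~\cite{CFO}. Realizing a finite sequence of supports with sufficiently many processes underlies the $(0,1)$-abstraction of~\cite{ETA}. The corresponding question for infinite sequences is studied in~\cite{ARZS,BDGGG}, and our tracks are in that spirit. To our knowledge, the resizing theorem and its consequences are new.

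\section{Conclusion}

We have shown that safety and liveness of round-based threshold automata can be verified in polynomial space, up to an arbitrarily small linear margin in the thresholds. For Byzantine automata the margin can be placed on the number of faults instead, and there it cannot be made sublinear. For proportional automata, the optimal resilience can be computed to any precision.

We have not implemented these procedures, and the general cutoff is exponential in the size of the input. The linear bound for coverability in lock-step automata is the natural starting point for an implementation.

\appendix
\section{Proofs}\label{app:proofs}

We use the following published results.

\smartpar{Flow rounding~\cite[Chap.~11]{Sch}.} For every real circulation in a finite directed graph, there is an integral circulation whose value on each arc is the original value rounded down or up. By splitting nodes and adding a return arc, the same holds for a source-to-sink flow of integral value. The value is then preserved, and the flow through each node is also rounded down or up. In particular, arcs and nodes without flow remain without flow.

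\smartpar{Small solutions~\cite{Pap}.} Consider a system of $u$ linear equations in $v$ unknowns whose coefficients and constants are integers of absolute value at most $a$. If it has a solution over $\Nat$, then it has one with entries at most $v(ua)^{2u+1}$.

\smartpar{Probabilistic automata~\cite{Paz,GO}.} Given a probabilistic finite automaton with one initial state and transition probabilities in $\{0,1/2,1\}$, it is undecidable whether some word is accepted with probability greater than $1/2$.

\subsection{Proofs for Sect.~\ref{sec:resize}}

\smartpar{Proof of Lemma~\ref{lem:contrib}.}
The rules that a process has fired since the last reset of $x$ form a walk in $A$, and none of them resets $x$. If a rule that increments $x$ occurred twice on this walk, it would lie on a cycle that does not reset $x$, contrary to (R1). So the contribution is at most $\sum_r r.\uv[x]\le B$. \qed

\smartpar{Proof of Lemma~\ref{lem:sample}.}
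Form a layered graph with a node $(i,l,\vh)$ for each position $i$ and each local state $(l,\vh)\in L\times\{0,\dots,B\}^\Gamma$. For $r_i=(\src,\dst,\varphi,\uv,\tau)$, there are two kinds of arcs out of layer $i$.
\begin{itemize}
\item An \emph{idle arc} leads from each $(i,l,\vh)$ to $(i+1,l,[\vh]_\tau)$. Its flow is the number of processes in local state $(l,\vh)$ that do not fire at position $i$.
\item One \emph{firing arc} leads from $(i,\src,\vh)$ to $(i+1,\dst,[\vh+\uv]_\tau)$, where $\vh$ is the contribution vector of the firing process. Its flow is $1$.
\end{itemize}
This is a flow of value $N$ that starts in layer $0$. The flow $\nu_i(l,\vh)$ through a node is the number of processes in that local state.

Multiply the flow by $m/N\le1$. Every finite initial segment of layers has an integral rounding of value $m$. Each segment has finitely many roundings, and they restrict to roundings of shorter segments. By K\"onig's lemma, the whole flow has a rounding. Let $\hat\nu_i$ be its flow through the nodes of layer $i$, and let $c_i\in\{0,1\}$ be its flow on the firing arc. Define
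\[
\sk_i[l]=\sum_{\vh}\hat\nu_i(l,\vh),\qquad \sg_i=\sum_{l,\vh}\hat\nu_i(l,\vh)\,\vh .
\]
Nodes without flow remain without flow, and each layer carries $m$ units. This gives $\sg_0=\mathbf 0$ and (S1). Flow conservation and the linearity of $[\cdot]_\tau$ give (S2). Finally, $\vg_i=\sum_{l,\vh}\nu_i(l,\vh)\vh$, so
\[
\Bigl|\sg_i[x]-\frac mN\vg_i[x]\Bigr|\le\sum_{l,\vh}\Bigl|\hat\nu_i(l,\vh)-\frac mN\nu_i(l,\vh)\Bigr|\,\vh[x]\le HB .
\]
Division by $m$ gives (S3). \qed

\smartpar{Proof of Lemma~\ref{lem:lasso}.}
Let $q_0q_1\cdots$ be an accepting run of the B\"uchi automaton for $\neg\Phi$ on the trace, where $q_i$ is the state before $r_i$ is read. At each position, record the location of every named process, the view, and $q_i$. There are finitely many such records. Hence there are positions $u<v$ with the same record and with $q_u$ accepting.

\emph{Color} each process with its location at position $u$, which is also its location at position $v$. For $i\le v$, let $\mathit{Col}_i\subseteq L\times L$ consist of the pairs $(l^*,l)$ such that some process of color $l^*$ is in $l$ at position $i$. The \emph{type} of $i$ is
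\[
(\mathit{Col}_i,\ \supp\vg_i,\ \sk_i,\ \sg_i,\ q_i).
\]
It determines $V_i$, and by (S1) there are at most $K$ types. The positions $u$ and $v$ have the same type, and $\mathit{Col}_u$ contains only pairs of the form $(l,l)$.

Regard each position $i<v$ as an edge from the type of $i$ to the type of $i+1$. Take a shortest walk from the type of $0$ to the type of $u$, of length $P$, followed by a shortest nonempty closed walk at the type of $u$. Its edges $i_0,\dots,i_{T-1}$ form a lasso with $T\le2K$. The last components of the types form an accepting run on the trace of this lasso, so that trace violates $\Phi$.

It remains to find the tracks. For $s<T$ we have $\mathit{Col}_{i_s+1}=\mathit{Col}_{i_{s+1}}$. Consider the original step at position $i_s$. For every process, \emph{link} its pair of color and location before this step, placed in layer $s$, to its pair after this step, placed in layer $s+1$. Mark the link of the firing process. Then layer $s$ consists of the pairs in $\mathit{Col}_{i_s}$. Every pair in a layer $s<T$ has an outgoing link, and every pair in a layer $s>0$ has an incoming link. So every pair and every marked link lies on a chain of links from layer $0$ to layer $T$.

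Links preserve the color, and in layers $P$ and $T$ the location equals the color. The locations of a chain therefore satisfy $l_T=l_P$. They form a track that fires at the marked links of the chain. For each $s<T$, choose one chain through the marked link and one through each location of $\supp\vk_{i_s}$. These at most $T(|L|+1)\le W$ tracks cover the lasso. \qed

\smartpar{Proof of Lemma~\ref{lem:concrete}.}
Since $N'\ge W+m$, we can write $N'=Mm+E$ with $M\ge1$ and $W\le E<W+m$. Assign a track of the cover to each of $E$ \emph{extra} processes, using every track at least once. Let $e_s\ge1$ be the number of extra processes whose track fires at $s$.

The new run consists of \emph{blocks}, indexed by $s=0,\dots,T-1$ and then by $s=P,\dots,T-1$ forever. Block $s$ fires the rule $r_{i_s}$ exactly $Mc_{i_s}+e_s\ge1$ times. Of these firings, $e_s$ belong to the extra processes whose tracks fire at $s$.

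\emph{Invariant.} We first ignore guards and presence tests. We claim that at the start of block $s$, with $i=i_s$, the configuration $(\vk,\vg)$ satisfies
\begin{equation}\label{eq:inv}
\vk=M\sk_i+\vk^E,\quad \vg=M\sg_i+\vg^E,\quad \supp\vk=\supp\vk_i,\quad \supp\vg=\supp\vg_i .
\end{equation}
Here $\vk^E$ counts the extra processes, each at the location $l_s$ of its track, and $\vg^E$ is the sum of their contributions. By Lemma~\ref{lem:contrib}, $0\le\vg^E[x]\le EB$.

The third equation follows from the first, by (S1) and because the tracks cover the lasso. We use the first equation to define the starting configuration, with $\vg=\mathbf 0$. It is initial and satisfies \eqref{eq:inv}, because $V_{i_0}=V_0$.

Write $r_i=(\src,\dst,\varphi,\uv,\tau)$. By (S2) we have $\vk[\src]\ge Mc_i+e_s$, so $\src$ is occupied before every firing of the block. Firing the rule $j\ge1$ times turns $\vg$ into $[\vg+j\,\uv]_\tau$. The support of this vector is $(\supp\vg\cup\supp\uv)\setminus\tau$, whatever $j$ is. Together with (S2), this shows that after the block the first, second and fourth equations hold for position $i+1$, with the extra processes at their locations $l_{s+1}$. Since $V_{i+1}=V_{i_{s+1}}$, $i_T=i_P$ and $l_T=l_P$, the invariant holds at the start of the next block.

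\emph{Presence tests.} The rule $r_i$ is enabled in $(\vk_i,\vg_i)$, so by \eqref{eq:inv} its presence tests hold at the start of the block. They also hold before every later firing of the block. A test $\vk[l]>0$ stays true, because only $\src$ loses processes and $\src$ is still occupied. By (R2), a test $\vk[l]=0$ has $l\ne\dst$, a test $\vg[x]=0$ has $\uv[x]=0$, and a test $\vg[x]>0$ has $x\notin\tau$. So these tests stay true as well.

\emph{Guards.} Let $\vg'$ be the values before some firing of the block. Each $\vg'[x]$ lies between the values of $x$ at the start and at the end of the block. Hence
\[
\vg'[x]\le M(\sg_i[x]+B)+EB\ \text{ for all }x,\qquad \vg'[x]\ge M\sg_i[x]\ \text{ for }x\notin\tau .
\]
By (S1), the number $N'\sg_i[x]/m$ lies between $M\sg_i[x]$ and $M\sg_i[x]+EB$. Using $M/N'\le1/m$ and (S3), we obtain
\[
\frac{\vg'[x]}{N'}-\frac{\vg_i[x]}{N}\le\frac{B(H+1)}{m}+\frac{B(W+m)}{N'}\le\frac{\varepsilon}{\alpha}
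\]
for all $x$. In the same way, this difference is at least $-\varepsilon/\alpha$ for $x\notin\tau$.

For an upper guard $\gamma$ of $r_i$, it follows that
\[
\va\cdot\vg'/N'\le\va\cdot\vg_i/N+\varepsilon<\theta_\gamma/N+\varepsilon\le\theta'_\gamma/N'.
\]
A lower guard $\gamma$ of $r_i$ contains no variable of $\tau$, by (R2). Therefore
\[
\va\cdot\vg'/N'\ge\va\cdot\vg_i/N-\varepsilon\ge\theta_\gamma/N-\varepsilon\ge\theta'_\gamma/N'.
\]
Thus every firing is enabled in $(N',\theta')$, and the run has the required trace. \qed

\smartpar{Proof of Lemma~\ref{lem:linear}.}
Take a finite path of $(N,\theta)$ that violates the coverability specification. Divide it into \emph{stages}, that is, maximal sequences of rules of the same kind. By the presence tests, the stages follow the cyclic order send, receive, reset. A process fires at most once per stage. In every stage but the last, all processes outside $L_\infty$ fire.

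The path defines a flow of value $N$ in a graph with one copy of $L$ for each stage boundary. Each stage has one arc for each rule and one idle arc for each location. Choose $e\le|L|$ processes that together occupy $L_{>0}$ at the end. Scale the flow by $(N'-e)/N$, round it, and add the paths of the chosen processes. The result is an integral flow of value $N'$ that occupies $L_{>0}$ at the end and uses only arcs of the original flow.

Execute this flow stage by stage. The presence tests hold, since idle arcs outside $L_\infty$ are used only in the last stage. During a receive stage the variables are constant. If any rule fires in it, their values are the sums of the increments in the preceding send stage. Let $\vg$ and $\vg'$ be these sums in the old and the new path.

The rounded flow contributes $\frac{N'-e}{N}\vg[x]$ to $\vg'[x]$, up to an error of at most $\sum_r r.\uv[x]\le B$. The contribution of the chosen processes and the number $\frac eN\vg[x]$ both lie in $[0,eB]$. Hence
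\[
|\vg'[x]/N'-\vg[x]/N|\le B(|L|+1)/N'\le\varepsilon/\alpha .
\]
Every rule of the new stage was fired in the old one. Its guards therefore hold in the $\varepsilon$-looser instance. \qed

\subsection{Proofs for Sect.~\ref{sec:check}}

\smartpar{Proof of Lemma~\ref{lem:param}.}
For each threshold $\theta$, let $j_\theta=\lfloor d\,\theta(\vp)/N(\vp)\rfloor$. The entries of $\vp$ are at most $\kappa N(\vp)$, so $|j_\theta|\le d\,2^{\poly(|A|)}$. Require of $\vp'$ that every inequality in $RC$ has the same truth value as for $\vp$, that $N(\vp')\ge N_0$, and that
\[
j_\theta N(\vp')\le d\,\theta(\vp')\le(j_\theta+1)N(\vp')\qquad\text{for every threshold }\theta .
\]
This system is solved by $\vp$. Every solution is admissible and has the required relative thresholds. After clearing denominators and adding slack variables, the system has $O(|A|)$ equations and unknowns, and coefficients of absolute value at most $dN_0\,2^{\poly(|A|)}$. The bound on small solutions gives a value of $C$ that does not depend on $\vp$. \qed

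\smartpar{Proof of Theorem~\ref{thm:cutoff}.}
Let $N_0=N_0(\varepsilon/2)$ and $d=\lceil2/\varepsilon\rceil$. Let $C$ be the maximum of $\kappa N_0$ and the bound of Lemma~\ref{lem:param}. Suppose that $A(\vp)$ violates $\Phi$. If $N(\vp)<N_0$, then the entries of $\vp$ are at most $C$, and $A^\varepsilon(\vp)$ violates $\Phi$. Otherwise take $\vp'$ from Lemma~\ref{lem:param}. The instance $A^\varepsilon(\vp')$ is $\varepsilon/2$-looser than $A(\vp)$, so it violates $\Phi$ by Theorem~\ref{thm:resize}. \qed

\smartpar{Proof of Corollary~\ref{cor:pspace}.}
The answer is true by Theorem~\ref{thm:cutoff}. The number $C$ has polynomially many bits. In each instance that is checked, the counters are at most $N(\vp)$ and the variables are at most $BN(\vp)$, by Lemma~\ref{lem:contrib}. So a state of the product with the B\"uchi automaton has polynomial size. A reachable accepting cycle can be guessed state by state, and Savitch's theorem gives a deterministic polynomial-space algorithm.

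For hardness, we reduce from the reachability of a line in a deterministic program over Boolean variables, which is PSPACE-hard. Take the control-flow graph as the automaton. Translate $x:=0$ into a reset of $x$, and $x:=1$ into a reset followed by an increment, with a fresh location in between. Translate branches into the tests $\vg[x]=0$ and $\vg[x]>0$. Subdivide edges so that there are no parallel edges and no cycles of length at most two. Finally, let the rule from $l$ to $l'$ test that all locations other than $l$ and $l'$ are empty.

This TA is round-based. Once a process has taken an edge, no other rule is enabled until all processes have taken it. The processes thus execute the program together, whatever their number. There are no thresholds, so $A^\varepsilon=A$, and the answer to the gap problem decides reachability. \qed

\smartpar{Proof of Theorem~\ref{thm:byz}.}
Let $N_0=N_0(\delta^2/2)$ and $d=\lceil2/\delta^2\rceil$. Let $C$ be the maximum of $\kappa N_0$ and the bound of Lemma~\ref{lem:param}. Suppose that $A(n,t,f)$ violates $\Phi$ for admissible parameters with $f\le t-\delta n$. We must find an admissible violating instance whose first parameter is at most $C$, so we may assume $n>C$.

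The parameters $(n,t,t)$ are admissible too, and $n-f\ge n-t\ge n/\kappa\ge N_0$. Moreover $t\ge t-f\ge\delta n$. For a lower guard we have $n-\vartheta\ge t$, so
\[
\frac{\vartheta-f}{n-f}-\frac{\vartheta-t}{n-t}=\frac{(n-\vartheta)(t-f)}{(n-f)(n-t)}\ge\delta^2 .
\]
For an upper guard we have $\vartheta\ge t$, so
\[
\frac{\vartheta}{n-t}-\frac{\vartheta}{n-f}=\frac{\vartheta\,(t-f)}{(n-f)(n-t)}\ge\delta^2 .
\]
Thus $A(n,t,t)$ is $\delta^2$-looser than $A(n,t,f)$. Apply Lemma~\ref{lem:param} to $(n,t,t)$. It gives an admissible $\vp'$ with entries at most $C$ and $N(\vp')\ge N_0$, such that $A(\vp')$ is $\delta^2/2$-looser than $A(n,t,f)$. By Theorem~\ref{thm:resize}, $A(\vp')$ violates $\Phi$.

Admissible parameters satisfy $f\le t<n$, because $N(n,t,t)\ge1$. So the instances with $n\le C$ can be checked in polynomial space, as in Corollary~\ref{cor:pspace}. \qed

\subsection{Proof for Sect.~\ref{sec:resilience}}

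\smartpar{Proof of Theorem~\ref{thm:rho}.}
Given $\delta$, put $\varepsilon=\eta\delta/4$ and
\[
n_0(\delta)=\max\{2N_0(\varepsilon),\ 2/\delta,\ 16\beta_{\max}/(\eta\delta)\}.
\]
We claim that
\begin{equation}\label{eq:cauchy}
F(n')/n'\le F(n)/n+\delta\qquad\text{for all }n,n'\ge n_0(\delta).
\end{equation}
Let $y=F(n)/n$. The claim is trivial if $y>1/2-\delta$. Otherwise $A(n,F(n))$ violates $\Phi$. Let $f'=\lfloor(y+\delta)n'\rfloor$. Then $(n',f')$ is admissible and $f'/n'\ge y+\delta/2$. Both instances have at least $N_0(\varepsilon)$ processes.

At the fault ratio $y$, a lower and an upper guard have the relative thresholds
\[
\frac{\beta-y}{1-y}+\frac{\beta'}{N}\qquad\text{and}\qquad\frac{\beta}{1-y}+\frac{\beta'}{N},
\]
respectively. On $[0,1/2]$, the first fraction has derivative at most $-\eta$ for a lower guard, and at least $\eta$ for an upper guard. In both instances, $|\beta'/N|\le2\beta_{\max}/n_0(\delta)\le\eta\delta/8$. So $A(n',f')$ is looser than $A(n,F(n))$ by $\eta\delta/2-\eta\delta/4=\varepsilon$. By Theorem~\ref{thm:resize} it violates $\Phi$, which proves \eqref{eq:cauchy}.

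By \eqref{eq:cauchy} and symmetry, $F(n)/n$ is a Cauchy sequence. Its limit satisfies
\begin{equation}\label{eq:limit}
|F(n)/n-\rho|\le\delta\qquad\text{for all }n\ge n_0(\delta).
\end{equation}

For item~1, compute $F(n)/n$ for $n=\lceil n_0(\delta)\rceil$. This $n$ has polynomially many bits, so each instance $A(n,f)$ can be checked in polynomial space.

For item~2, do the following for $\delta=1,\frac12,\frac14,\dots$, with $n_1=\lceil n_0(\delta)\rceil$. If an instance with $n\le n_1$ and $f\le zn$ violates $\Phi$, answer no. Otherwise, if $F(n_1)/n_1-\delta>z$, answer yes. The answer yes is right because \eqref{eq:cauchy} gives $F(n)>zn$ for all $n\ge n_1$. If $z>\rho$, then $F(n)<zn<n/2$ for some $n$, and this violation is eventually found. If $z<\rho$, then by \eqref{eq:limit} the procedure stops at the latest when $2\delta<\rho-z$.

For item~3, use Lemma~\ref{lem:linear} in place of Theorem~\ref{thm:resize}. Then $n_0(\delta)=D/\delta$. For $n\ge D$, apply \eqref{eq:limit} with $\delta=D/n$. For $n<D$ the bound is trivial, since $F(n)$ and $\rho n$ lie in $[0,n/2]$. \qed

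\subsection{Proofs for Sect.~\ref{sec:limits}}

\smartpar{Proof of Theorem~\ref{thm:undec}.}
Take a probabilistic automaton with states $Q$, alphabet $\Sigma$, initial state $q_0$, accepting states $Q_F$ and probabilities in $\{0,1/2,1\}$. There are maps $\Delta_0,\Delta_1\colon Q\times\Sigma\to Q$ such that the letter $a$ takes $q$ to $\Delta_b(q,a)$ for a uniformly random bit $b$. Let $\Pr_w$ be the distribution on $Q$ after the word $w$. Call the automaton \emph{nonempty} if $\Pr_w(Q_F)>1/2$ for some $w$.

\emph{Construction.} We describe a lock-step TA with $L_\infty=\{\mathit{out},\mathit{err}\}$. Its variables are $\mathit{acc}$, and $x_a,y_a$ for each $a\in\Sigma$. Every guard is a lower guard on a single variable, and all guards have the same threshold $\theta$. The specification forbids covering $\mathit{err}$.

A process stores a set $X\subseteq Q$, initially $\{q_0\}$, and a \emph{token} in $Q\cup\{\bot\}$, initially $q_0$. It works in phases of several rounds. In every round it may move to $\mathit{out}$ by an unguarded receive rule. At the start of a phase it chooses one of two options.
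\begin{itemize}
\item It \emph{finishes}. It increments $\mathit{acc}$ if its token is in $Q_F$, and then moves to $\mathit{err}$ under the guard $\mathit{acc}\ge\theta$.
\item It picks a letter $a$ and a \emph{tag} in $\{0,1,\bot\}$. The phase then has one round for each $(q,b)\in X\times\{0,1\}$, in a fixed order.
\end{itemize}
In the round $(q,b)$, a process with token $q$ and tag $b$ increments nothing. A process with token $q$ and another tag increments both $x_a$ and $y_a$. Every other process increments exactly one of $x_a$ and $y_a$, of its own choice. The process continues under the guards $x_a\ge\theta$ and $y_a\ge\theta$.

At the end of the phase, $X$ becomes $\Delta_0(X,a)\cup\Delta_1(X,a)$. A token $q\in Q$ with tag $b\in\{0,1\}$ becomes $\Delta_b(q,a)$, and all other tokens become $\bot$. All of this needs only finite memory and fits Definition~\ref{def:lock}.

\emph{Claim 1. If $\theta>N/2$ and $\mathit{err}$ can be covered, then the probabilistic automaton is nonempty.}

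We show by induction that all processes that complete $j$ phases do so in the same round and with the same word $w$ of chosen letters, and that at most $N\Pr_w(q)$ of them hold the token $q$. In particular, they all store $X=\supp\Pr_w$. This is clear for $j=0$.

Suppose that some process completes the next phase. In the first round of that phase, each process increments at most one of the variables $x_a$, and does so by $1$. Since $\theta>N/2$, only one of them reaches $\theta$. So all processes that continue have picked the same letter $a$, and they go through the same rounds.

Let $u_q$ be the number of processes that start the phase with token $q$ and pick $a$, and let $u_{q,b}$ be the number of those with tag $b$. In the round $(q,b)$ we have
\[
N<x_a+y_a\le2(u_q-u_{q,b})+(N-u_q).
\]
Hence $u_{q,b}\le u_q/2\le N\Pr_w(q)/2$. The same bound holds for $q\notin X$, where $u_q=0$. Summing over the pairs $(q,b)$ with $\Delta_b(q,a)=q'$ shows that at most $N\Pr_{wa}(q')$ processes obtain the token $q'$. This completes the induction.

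When a process moves to $\mathit{err}$ after the word $w$, we have $N/2<\mathit{acc}\le N\Pr_w(Q_F)$. This proves Claim~1.

\emph{Claim 2. If the probabilistic automaton is nonempty, then there are $\mu\in(1/2,2/3]$ and $N_1\ge1$ such that $\mathit{err}$ can be covered whenever $N_1$ divides $N$ and $\theta\le\mu N$.}

Choose $w$ and a rational $\lambda\in(0,1)$ with $\lambda^{|w|}\Pr_w(Q_F)>1/2$. All processes pick the letters of $w$ and then finish. In each phase, among the holders of each token $q\in Q$, a fraction $\lambda/2$ picks the tag $0$, a fraction $\lambda/2$ picks $1$, and the others pick $\bot$. After a prefix $w'$, the token $q$ is then held by $u_q=N\lambda^{|w'|}\Pr_{w'}(q)$ processes. This number is positive for $q\in X$.

In the round $(q,b)$, the processes without the token $q$ split evenly between $x_a$ and $y_a$. Both variables then have the value
\[
(1-\lambda/2)\,u_q+(N-u_q)/2=\bigl(N+(1-\lambda)u_q\bigr)/2 .
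\]
At the end, $\mathit{acc}=N\lambda^{|w|}\Pr_w(Q_F)$. These finitely many values are fixed fractions of $N$ greater than $1/2$. Let $\mu$ be the minimum of these fractions and $2/3$. All group sizes are fixed rational multiples of $N$, and we let $N_1$ be a common denominator. This proves Claim~2.

\emph{Item 1.} Let $\theta=n-t-f=N-t$. Admissible parameters have $N>2t$, so $\theta>N/2$. If the probabilistic automaton is empty, then the TA is correct by Claim~1. Otherwise, for a multiple $N$ of $N_1$, put
\[
t=\lceil(1-\mu)N\rceil,\qquad n=3t+1,\qquad f=n-N .
\]
Then $f\ge1$, $\theta\le\mu N$ and $n=\Theta(N)$, and $t-f=N-2t-1\ge(2\mu-1)N-3$. For large $N$, these parameters are admissible and satisfy $f\le t-h(n)$. By Claim~2 they give a violation. A separating algorithm would therefore decide emptiness.

\emph{Item 2.} Let $\theta=(2n+1)/3-f$. For $f\le n/3$ we have $\theta>N/2$. If the probabilistic automaton is empty, then Claim~1 gives $F(n)>n/3$ for all $n$, and so $\rho\ge1/3$. Otherwise choose a rational $z\in(0,1/3)$ with $(2/3-z)/(1-z)<\mu$. This is possible because the fraction tends to $1/2$ as $z$ tends to $1/3$. For infinitely many $n$, the number $f=zn$ is an integer, $N_1$ divides $N=n-f$, and $\theta\le\mu N$. Claim~2 gives $F(n)\le zn$ for these $n$, and so $\rho\le z<1/3$. Both questions are thus equivalent to emptiness. \qed

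\smartpar{Proof of Proposition~\ref{prop:cond}.}
Both constructions have no thresholds. So $A^\varepsilon=A$, and the gap problem is the exact problem.

Roupin and Sangnier~\cite[Theorem~4]{RS} prove that covering a location is undecidable for networks of identical processes with shared counters, where one step may increment, decrement or zero-test one counter. These networks are TAs with $N=n$ that satisfy (R2).

For the second statement we simulate a two-counter machine without any variables, so that (R1) holds. All processes start in a location $\mathit{pool}$. A rule that tests that all control locations are empty moves one process, the leader, to the initial control location. A counter is represented by the number of processes in a location $\mathit{cnt}$, and zero tests are presence tests.

An increment uses two control locations $l,l'$ and a location $\mathit{buf}$. While $l$ is occupied and $\mathit{buf}$ is empty, a process may move from $\mathit{pool}$ to $\mathit{buf}$. The leader moves from $l$ to $l'$ when $\mathit{buf}$ is occupied. While $l'$ is occupied, the process in $\mathit{buf}$ may move to $\mathit{cnt}$. The leader proceeds to the next instruction when $\mathit{buf}$ is empty. This moves exactly one process. A decrement exchanges the roles of $\mathit{pool}$ and $\mathit{cnt}$. The halting location can therefore be covered for some $N$ if and only if the machine halts. \qed

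\end{document}
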